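# The Worst-Case Burn-in of Logistic Bandits Survives Polynomially Many Independent Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto regret bound of Lu et al. [2019] for multi-objective generalized linear bandits grows with $1/\kappa$, where $\kappa$ is the smallest slope of the link function. We ask whether $m$ objectives with independent noise can share this cost. We consider the logistic link, with $\kappa$ measured over the permitted range of the arms' log-odds. When all objectives have the same coefficients, $m=1/\kappa$ objectives cut the initial period of linear regret to $\mathrm{poly}(d)$ rounds in dimension $d$. We show that this fails for different coefficients, even if one arm is by far the best in every objective. For any fixed $\epsilon,\gamma>0$ and small $\kappa$, we construct an arm set of dimension $\mathrm{polylog}(1/\kappa)$ on which every algorithm with $m\le\kappa^{-\gamma}$ objectives has linear worst-case Pareto regret for $\kappa^{-(1-\epsilon)}$ rounds. The exponent is optimal. In the same dimension, quasi-polynomially many objectives shorten this period to $\mathrm{polylog}(1/\kappa)$ rounds. After a small change to the reward distribution, the lower bound also holds under the norm-based assumptions of Lu et al.

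## 1 Introduction

In multi-objective generalized linear bandits (MOGLB), playing an arm $x\in\mathbb R^d$ returns $m$ rewards with means $\mu_i(\theta_i^\top x)$. Lu et al. [2019] introduced this model and proved a Pareto regret bound of $\tilde O(d\sqrt T/\kappa)$, where $\kappa$ is a lower bound on the slopes of the links. For the logistic link, $\kappa$ is no larger than the smallest click probability, so it is tiny in applications such as recommendation.

With a single logistic objective, $1/\kappa$ can be moved into an additive term [Faury et al., 2020; Abeille et al., 2021]. This term reflects a *burn-in*: an initial period in which the learner has seen too few clicks and its regret grows linearly.

Multiple objectives seem to offer a way around the burn-in. A learner that sees $m$ independent rewards per round collects clicks $m$ times faster. Moreover, Pareto regret does not require it to learn every $\theta_i$, since a maximizer of any positive combination of them is Pareto optimal. One might therefore hope to replace $1/\kappa$ by $1/(\kappa m)$.

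We show that this improvement is impossible in the worst case. Our instances have no conflict between objectives: one arm has mean close to $1$ in all of them, and every other arm has mean close to $0$ in all of them. With $m=\kappa^{-100}$, the learner expects at least $\kappa^{-99}$ clicks per round, yet it cannot find the good arm in $\kappa^{-0.99}$ rounds.

The table summarizes the worst-case burn-in for the logistic link with independent noise. Here $\epsilon$ and $\gamma$ are fixed, $\kappa\to0$ is measured over the arms' log-odds, and $d=\lceil\log^{70/\epsilon}(1/\kappa)\rceil$.

| Coefficients | Number of objectives | Burn-in |
|---|---|---|
| identical | $m\ge 1/\kappa$ | $\mathrm{polylog}(1/\kappa)$ |
| arbitrary | $m\le\kappa^{-\gamma}$ | between $\kappa^{-(1-\epsilon)}$ and $\kappa^{-1}\mathrm{polylog}(1/\kappa)$ |
| arbitrary | $m\ge\exp(Cd^2\log^2(1/\kappa))$ | $\mathrm{polylog}(1/\kappa)$ |

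The lower bound in the second row is our main result. In dimension $\kappa^{-\epsilon}$, it extends to $m=\exp(c_\epsilon\log^2(1/\kappa)/\log\log(1/\kappa))$ objectives.

The proof draws each $\theta_i$ from a prior that favors a hidden arm. The prior is designed so that the odds of the other arms have mixed moments, up to order $k$, that do not depend on which arm is hidden. Roughly speaking, the learner then needs $k+1$ clicks *in the same objective*, and $m$ objectives shorten the wait only by a factor $m^{1/(k+1)}$.

## 2 Related Work

We discuss logistic bandits, multi-objective bandits, and the techniques that we borrow.

### 2.1 Logistic Bandits

Filippi et al. [2010] obtained a regret bound proportional to $1/\kappa$. Faury et al. [2020] improved it to $\tilde O(d\sqrt T+d^2/\kappa)$ for the logistic link. Abeille et al. [2021] showed that $\kappa$ can be measured over the arms alone, as it is here. Kim et al. [2026] give a recent discussion of such transient terms.

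The lower bounds closest to ours have one objective. Dong et al. [2019] hid a good arm among many arms that almost never produce a click, which forces a long period of linear regret. Jun et al. [2021] showed that an additive dependence on $1/\kappa$ is necessary in pure exploration. We also hide one good arm, but must do so when clicks are abundant.

### 2.2 Multi-Objective Bandits

Pareto regret was defined by Drugan and Nowé [2013]. Xu and Klabjan [2023] transferred single-objective lower bounds to it, and Guan and Xu [2026] related it to the easiest objective of a multi-armed instance.

The usual way to transfer a lower bound is to copy one objective $m$ times. If the noise is copied too, the objectives are not independent. If only the coefficients are copied, the burn-in is $\mathrm{poly}(d)$ once $m\ge1/\kappa$, by Theorem 2(b) below. Our result therefore cannot be obtained by copying any single-objective instance. We know of no earlier lower bound in this regime that is superpolynomial in $d$.

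### 2.3 Moment Matching

Priors with matching moments are a standard source of statistical lower bounds [Lepski et al., 1999; Wu and Yang, 2016]. Tian et al. [2017] used moments to study populations of coins that are each tossed only a few times. We also use Gaussians altered along a hidden direction [Diakonikolas et al., 2017] and polynomial designs [Nisan and Wigderson, 1994]. Lemma 2 is a weighted version of the familiar parity construction of bounded independence. The new difficulty is to match the moments while the hidden arm wins in *every* objective and the log-odds stay in the range that defines $\kappa$.

Our upper bounds use barycentric spanners [Awerbuch and Kleinberg, 2004]. They also use the fact that response patterns in logistic latent-trait models reveal exponential moments [Cressie and Holland, 1983].

## 3 Burn-in with Many Objectives

This section fixes the notation and the model, describes the hard instance and a complementary algorithm, and states the results.

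### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and all logarithms are natural. The letter $C$ denotes an absolute constant, and $\delta_a$ is the point mass at $a$. For a signed measure $\mathsf E$, we write $|\mathsf E|$ for its variation measure, $\mathsf E^n$ for its $n$-fold product, and $\mathsf E(F)=\int F\,d\mathsf E$. Inequalities between measures hold on every measurable set.

### 3.2 Learning Model

**Problem Formulation.** Let $\mathcal X\subset\mathbb R^d$ be finite, and let $\mu(z)=1/(1+e^{-z})$. In round $t$, the learner plays $x_t\in\mathcal X$ and observes $y_t\in\{0,1\}^m$. The learner may be randomized, and it knows everything except the coefficients $\theta_1,\dots,\theta_m$.

**Assumption 1.** Given the past and $x_t$, the rewards $y_t^1,\dots,y_t^m$ are independent, and $\Pr(y_t^i=1)=\mu(\theta_i^\top x_t)$.

**Assumption 2.** For some $H\ge1$, we have $|\theta_i^\top x|\le H$ for all $i\in[m]$ and $x\in\mathcal X$.

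We set $\kappa=\mu'(H)$, so that $e^{-H}/4\le\kappa\le e^{-H}$. Lu et al. [2019] instead bound the slope on $(-D,D)$, where $\|\theta_i\|\le D$ and $\|x\|\le1$. Corollary 2 treats that convention.

**Performance Metric.** The Pareto suboptimality gap and the Pareto regret are
$$\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}\big(\mu(\theta_i^\top x')-\mu(\theta_i^\top x)\big),\qquad PR(T)=\sum_{t=1}^T\Delta x_t .$$

### 3.3 Hard Instance

The construction has two integer parameters $k,r\ge1$. Put $J=kr$, $N=5J+1$, and
$$W=N\log\big(100(k+1)^3\big)+r\log(165H^3). \tag{1}$$
We require $W\le H/4$, which implies $k+1,\,r+1\le N\le H$. By Bertrand's postulate, there is a prime $q$ with
$$\max\{2H,e^{H/r}\}\le q\le2\max\{2H,e^{H/r}\}.$$
We regard $[N]$ as a subset of $\mathbb F_q$.

**Arms.** For each polynomial $f$ over $\mathbb F_q$ of degree at most $r$, let $\phi_f\in\mathbb R^{q^2}$ be the indicator vector of its graph, divided by $\sqrt q$. Then
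$$\|\phi_f\|=1,\qquad q\,\phi_f^\top\phi_{f'}\in\{0,1,\dots,r\}\quad\text{for } f\ne f'. \tag{2}$$
The arm $x_f$ consists of $Nq$ blocks, indexed by $(j,b)\in[N]\times\mathbb F_q$. Block $(j,b)$ equals $(1,\phi_f)$ if $f(j)=b$, and is zero otherwise. There are $K=q^{r+1}\ge qe^H$ arms, and the dimension is $d=Nq(q^2+1)\le q^4$.

**Coefficients.** Let $z_0=-H+W+1$. We write block $(j,b)$ of a coefficient vector $\theta$ as $(z_0/N+\log B_{j,b},\;g_{j,b})$, where $B_{j,b}\in(0,1]$ and $g_{j,b}\in\mathbb R^{q^2}$. Thus
$$\theta^\top x_f=z_0+\sum_{j=1}^N\big(\log B_{j,f(j)}+g_{j,f(j)}^\top\phi_f\big). \tag{3}$$

Fix a hidden polynomial $f_*$, and write $x_*=x_{f_*}$ and $\phi_*=\phi_{f_*}$. We call the $N$ blocks $(j,f_*(j))$ *planted*. Set
$$\sigma=H^{-2},\qquad h=\frac{3H}2,\qquad\beta=\frac1{100(k+1)^3},\qquad\beta_*=\frac{\beta}{(165H^3)^r}.$$
Let $\nu$ be uniform on $\{l^2/(k+1)^2:l\in[k+1]\}$, and let $\Gamma=\mathcal N(0,\sigma^2I)$. Let $\Gamma_*$ be the law of $h\phi_*+g^\perp$, where $g^\perp$ is the projection of $g\sim\Gamma$ orthogonal to $\phi_*$. We use four laws for a block $(B,g)$:
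$$\mathsf A=\nu\otimes\Gamma,\qquad\mathsf S=\delta_\beta\otimes\Gamma,\qquad\mathsf M=\tfrac13(\mathsf A+2\mathsf S),\qquad\mathsf P=\delta_{\beta_*}\otimes\Gamma_* .$$

Only $\mathsf P$ depends on $f_*$. A planted block with law $\mathsf P$ lowers the odds of every arm that uses it, and adds a large spike at $x_*$.

We define two priors on $\theta$.

- Under the null prior $\Pi_0$, all blocks are independent with law $\mathsf M$.
- Under the planted prior $\Pi_*$, the planted blocks have the joint law $\mathsf Q$ of Lemma 2, in which exactly one of them carries the spike. The other blocks have law $\mathsf M$ and are independent of each other and of the planted blocks.

### 3.4 Algorithm

For the upper bounds, we may assume that $\mathcal X$ spans $\mathbb R^d$. Choose $u_1,\dots,u_d\in\mathcal X$ with the largest absolute determinant. By Cramer's rule, every arm can be written as $x=\sum_j\alpha_j(x)u_j$ with $|\alpha_j(x)|\le1$.

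**Algorithm 1 (Pattern counting, with integer parameter $n$)**

1. Play each $u_j$ exactly $2n$ times.
2. For $c\in\{-n,\dots,n\}^d$, say that an objective *shows pattern $c$* if, for every $j$, its rewards from $u_j$ are $n+c_j$ ones followed by $n-c_j$ zeros. Let $\hat G(c)$ be the fraction of objectives that show pattern $c$.
3. Let $c(x)$ be a nearest integer vector to $n\alpha(x)$. In all remaining rounds, play an arm $\hat x$ that maximizes $\hat G(c(x))$.

### 3.5 Theoretical Guarantees

Assumption 1 is in force for Theorems 1 and 2 and Corollary 1. We begin with the lower bound.

**Theorem 1.** *Let $H$ exceed an absolute constant, and let $k,r\ge1$ satisfy $W\le H/4$. Consider the arm set of Section 3.3, whose dimension is at most $16\max\{2H,e^{H/r}\}^4$. Let $m,T\ge1$ satisfy*
$$T\le e^{H-W-5}\,m^{-1/(k+1)}. \tag{4}$$
*For every algorithm, there are coefficients $\theta_1,\dots,\theta_m$ and an arm $x_*$ such that*
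$$\theta_i^\top x_*\in[H/2,H],\qquad\theta_i^\top x\in[-H,-H/2]\qquad\text{for all }i\in[m],\ x\ne x_*, \tag{5}$$
*and, with probability at least $0.97$, the algorithm does not play $x_*$ in the first $T$ rounds. In particular, $\mathbb E[PR(T)]\ge0.9T$.*

Two choices of $k$ and $r$ give the bounds announced in the introduction.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$ and $\gamma\ge1$, and let $\kappa$ be sufficiently small. The conclusion of Theorem 1 holds for every $T\le\kappa^{-(1-\epsilon)}$ in each of the following cases:*

*(a) for all $m\le\kappa^{-\gamma}$, on an arm set of dimension $d\le\log^{70/\epsilon}(1/\kappa)$;*

*(b) for all $m\le\exp\big(\epsilon^3H^2/(2400\log H)\big)$, on an arm set of dimension $d\le\kappa^{-\epsilon}$.*

The next statement places the lower bound within the assumptions of Lu et al. [2019].

**Corollary 2.** *Corollary 1(a) also holds for conditionally independent rewards from a bounded exponential family with canonical link $\tilde\mu$, on instances with*
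$$\|x\|\le1,\qquad\|\theta_i\|\le D=dH,\qquad\kappa/e\le\inf_{|z|\le D}\tilde\mu'(z)\le5\kappa .$$
*The rewards and $\tilde\mu$ are bounded in absolute value by $H^3+2$, and $\tilde\mu$ is $(H^3+2)^2$-Lipschitz.*

Finally, we bound the burn-in from above. Parts (a) and (b) are elementary and are included for comparison.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ be finite, let Assumption 2 hold, and let $\eta\in(0,1/2]$. In each case below, some algorithm satisfies $\mathbb E[PR(T)]\le\tau+2\eta T$ for all $T$.*

*(a) For any $m$, with $\tau=Cd^3\log(d/\eta)/(\eta^2\kappa)$.*

*(b) If $\theta_1=\dots=\theta_m$, with $\tau=d+Cd^3\log(d/\eta)/(\eta^2\kappa m)$.*

*(c) If $m\ge\exp(Cd^2H^2/\eta)$, with $\tau=4d^2H/\eta$.*

**Remark.** Theorem 2 shows that the exponent of $1/\kappa$ in Corollary 1 is optimal, that the coefficients must differ, and that some upper limit on $m$ is necessary. Corollary 1(a) rules out every Pareto regret bound of the form
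$$\mathrm{poly}\big(d,H,\log(mT)\big)\cdot\Big(\kappa^{-c}\sqrt{T/m}+\kappa^{-c}/m+\kappa^{-c'}\Big)$$
with constants $c\ge0$ and $c'<1$. To see this, take $\gamma=2c+1$ and $\epsilon<1-c'$. In contrast, the term $d^2/\kappa$ of Abeille et al. [2021] is attained by ignoring all objectives but one.

## 4 Analysis

We prove the results in the order in which they were stated.

### 4.1 Proof of Theorem 1

A *test function of order $i\in\{0,\dots,k\}$* is a function of one block of the form
$$F(B,g)=B^i\exp\big(g^\top(\phi_{f_1}+\dots+\phi_{f_i})\big),\qquad f_1,\dots,f_i\ne f_*,$$
where repetitions are allowed. Order zero means $F=1$. We write $\mathsf E\equiv\mathsf E'$ if two signed measures give the same integral to every test function.

The first lemma replaces the spike by a small signed perturbation.

**Lemma 1.** *There is a signed measure $\mathsf E$ with $|\mathsf E|\le\mathsf A/10$ and $\mathsf P\equiv\mathsf S+\mathsf E$.*

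**Proof.** Fix $i\in[k]$. We treat $B$ and $g$ separately.

*Step 1: the variable $B$.* Let $B_l=l^2/(k+1)^2$ for $l\in[k+1]$. The Lagrange polynomials for these nodes are
$$L_l(B)=\frac{\prod_{j\ne l}(1-B/B_j)}{\prod_{j\ne l}(1-l^2/j^2)} .$$
Let $\rho_i$ be the signed measure whose mass at $B_l$ is the coefficient of $B^i$ in $L_l$. Comparing coefficients in $B^{i'}=\sum_lB_l^{i'}L_l(B)$ gives
$$\int B^{i'}d\rho_i=\mathbf 1[i'=i],\qquad0\le i'\le k. \tag{6}$$
The denominator of $L_l$ has absolute value
$$\frac{(k+1-l)!\,(k+1+l)!}{2\,((k+1)!)^2}\ge\frac12 .$$
The coefficient of $B^i$ in the numerator has absolute value at most $(\sum_j1/B_j)^i\le(2(k+1)^2)^i$. Since $\nu$ gives mass $1/(k+1)$ to each node,
$$|\rho_i|\le\big(4(k+1)^3\big)^i\nu. \tag{7}$$

*Step 2: the variable $g$.* Let $n=ir$. For $u\in[0,1)$, take the nodes $s_l=\sigma(l+u)/(n+1)$ for $l=0,\dots,n$, and the weights
$$w_l(u)=\prod_{j\ne l}\frac{e^{h/q}-e^{s_j/q}}{e^{s_l/q}-e^{s_j/q}} .$$
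Lagrange interpolation in the variable $e^{s/q}$ gives
$$\sum_lw_l(u)e^{as_l/q}=e^{ah/q},\qquad a=0,\dots,n.$$
Since $0\le s_j\le h\le q$, each numerator lies in $[0,2h/q]$. Each denominator has absolute value at least $\sigma|l-j|/((n+1)q)$. Using $\binom nl\le2^n$ and $(n+1)^n\le e^nn!$, we obtain
$$|w_l(u)|\le\frac{(2h(n+1)/\sigma)^n}{l!\,(n-l)!}\le(11h/\sigma)^n .$$

Hence the signed measure $\int_0^1\sum_lw_l(u)\delta_{s_l}\,du$ has a density on $[0,\sigma)$ of absolute value at most $(n+1)(11h/\sigma)^n/\sigma$. The density of $\mathcal N(0,\sigma^2)$ is at least $1/(5\sigma)$ on this interval.

Let $\tau_i$ be the product of this signed measure, placed in the direction $\phi_*$, with the law of $g^\perp$. Since $5(n+1)\le10^n$ and $110h/\sigma=165H^3$,
$$|\tau_i|\le(165H^3)^{ir}\,\Gamma. \tag{8}$$
Let $v=\phi_{f_1}+\dots+\phi_{f_i}$ with all $f_l\ne f_*$. By (2), $q\,v^\top\phi_*\in\{0,\dots,n\}$, and therefore
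$$\int e^{g^\top v}d\tau_i=\int e^{g^\top v}d\Gamma_* . \tag{9}$$

*Step 3: combining the two.* Define
$$\mathsf E=\sum_{i=1}^k\rho_i\otimes\big(\beta_*^i\tau_i-\beta^i\Gamma\big).$$
By (6) and (9), $\mathsf E(F)=\mathsf P(F)-\mathsf S(F)$ for every test function of positive order. For $F=1$, both sides vanish. Finally, (7) and (8) give $|\mathsf E|\le2\sum_{i\ge1}25^{-i}\mathsf A=\mathsf A/12$. $\square$

Lemma 1 allows a block to carry the spike with constant probability. Pareto domination needs a spike in all $m$ objectives, so the next lemma raises this probability to one.

**Lemma 2.** *There is a probability measure $\mathsf Q$ on $N$ blocks with the following properties.*

*(i) $\mathsf Q\le\sum_{j=1}^N(2/5)^{j-1}\mathsf Q_j$, where $\mathsf Q_j=\mathsf A^{j-1}\otimes\mathsf P\otimes\mathsf M^{N-j}$.*

*(ii) If $F_1,\dots,F_N$ are test functions and at most $J$ of them have positive order, then $\mathsf Q(F_1\otimes\dots\otimes F_N)=\prod_j\mathsf M(F_j)$.*

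**Proof.** Put $\tilde{\mathsf A}=\mathsf A-2\mathsf E$ and $\mathsf D=\mathsf A-\mathsf S-3\mathsf E$. By Lemma 1, $\tilde{\mathsf A}$ is a probability measure, and
$$\tilde{\mathsf A}+2\mathsf P\equiv3\mathsf M,\qquad\mathsf D\equiv\tilde{\mathsf A}-\mathsf P, \tag{10}$$
$$\tilde{\mathsf A}\le\tfrac65\mathsf A,\qquad|\mathsf D|\le4\mathsf M,\qquad|\tilde{\mathsf A}-\mathsf M|\le3\mathsf M. \tag{11}$$

Expand the product $\big(\mathsf M+(\tilde{\mathsf A}-\mathsf M)\big)^{4J}$, and let $\mathsf V$ be the sum of the terms with at most $J$ factors $\tilde{\mathsf A}-\mathsf M$. Then $|\mathsf V|\le2^{4J}3^J\mathsf M^{4J}$. Set $\mathsf C_j=3^{-N}\mathsf D^{J+1-j}\otimes\mathsf V$ for $j\le J+1$, and $\mathsf C_j=0$ for larger $j$. Define
$$\mathsf Q=\sum_{j=1}^N\tilde{\mathsf A}^{j-1}\otimes\mathsf P\otimes\big(2\cdot3^{-j}\mathsf M^{N-j}+\mathsf C_j\big). \tag{12}$$

For $j\le J+1$, (11) gives
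$$|\mathsf C_j|\le3^{-j}(4/3)^{J+1-j}(48/81)^J\,\mathsf M^{N-j}\le3^{-j}(64/81)^J\,\mathsf M^{N-j}.$$
The last factor in (12) therefore lies between $0$ and $3^{1-j}\mathsf M^{N-j}$. This shows that $\mathsf Q\ge0$. Together with $\tilde{\mathsf A}\le\frac65\mathsf A$, it also proves (i).

For (ii), write $a_j=\tilde{\mathsf A}(F_j)$, $p_j=\mathsf P(F_j)$ and $v_j=\mathsf M(F_j)$. All three equal $1$ when $F_j$ has order zero. By (10), $2p_j=3v_j-a_j$. The terms of (12) that do not involve $\mathsf C_j$ thus telescope:
$$\sum_{j=1}^N3^{-j}\Big(\prod_{l<j}a_l\Big)(3v_j-a_j)\prod_{l>j}v_l=\prod_{l=1}^Nv_l-3^{-N}\prod_{l=1}^Na_l. \tag{13}$$

Each term omitted from $\mathsf V$ contributes more than $J$ factors $a_l-v_l$, and one of these is zero. So the integral against $\mathsf V$ equals $\prod_{l>J+1}a_l$. The terms of (12) that involve $\mathsf C_j$ therefore contribute $3^{-N}\prod_{l>J+1}a_l$ times
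$$\sum_{j=1}^{J+1}\Big(\prod_{l<j}a_l\Big)p_j\prod_{j<l\le J+1}(a_l-p_l)=\prod_{l\le J+1}a_l-\prod_{l\le J+1}(a_l-p_l).$$
The last product vanishes, because one of $F_1,\dots,F_{J+1}$ has order zero. These terms thus contribute $3^{-N}\prod_{l=1}^Na_l$, and adding (13) proves (ii). Taking every $F_j=1$ shows that $\mathsf Q$ has total mass one. $\square$

We next describe the two priors in terms of the odds $\lambda_x=e^{\theta^\top x}$.

**Lemma 3.** *The priors $\Pi_0$ and $\Pi_*$ have the following properties.*

*(a) Every polynomial of degree at most $k$ in $(\lambda_x)_{x\ne x_*}$ has the same expectation under both priors.*

*(b) Under either prior, $\mathbb E[\lambda_x^{k+1}]\le\zeta:=4e^{(k+1)z_0}$ for all $x\ne x_*$.*

*(c) A vector $\theta\sim\Pi_*$ satisfies (5) with probability at least $1-4Ke^{-H^3/2}$.*

**Proof.** By (3), a monomial of degree $i\le k$ equals $e^{iz_0}$ times a product of test functions, one for each block. An arm other than $x_*$ uses at most $r$ planted blocks. Hence at most $kr=J$ planted blocks receive a test function of positive order, and Lemma 2(ii) gives (a).

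Let $\Pi_j$ be the prior obtained from $\Pi_*$ by replacing $\mathsf Q$ with $\mathsf Q_j$. By Lemma 2(i), the $\Pi_*$-expectation of a nonnegative function is at most twice its largest $\Pi_j$-expectation, $j\in[N]$. Under $\Pi_j$,
$$\theta^\top x_f=z_0+\sum_{l=1}^N\log B_{l,f(l)}+\mathbf 1[f(j)=f_*(j)]\,h\,\phi_*^\top\phi_f+Z_f,$$
where $Z_f$ is a centered Gaussian with variance at most $N\sigma^2\le H^{-3}$.

By (1), the sum of logarithms lies in $[-W,0]$. If $f\ne f_*$, the term containing $h$ lies in $[0,r]$ by (2). It is nonzero only when the sum contains $\log\beta_*\le-r$. Consequently,
$$-H+1\le\theta^\top x_f-Z_f\le z_0\qquad(f\ne f_*),$$
$$H/2+1\le\theta^\top x_*-Z_{f_*}\le H/2+W+1.$$

The bound $\theta^\top x_f\le z_0+Z_f$ also holds under $\Pi_0$, with the same variance bound. Since $k+1\le H$, we have $\mathbb E[e^{(k+1)Z_f}]\le e^{1/(2H)}\le2$, which gives (b).

If $|Z_f|\le1$ for all $f$, then (5) holds, because $W+2\le H/2$. Under $\Pi_j$, this condition fails with probability at most $2Ke^{-H^3/2}$. This gives (c). $\square$

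The last lemma shows that matching moments suffices against adaptive algorithms.

**Lemma 4.** *Consider an algorithm that observes a single objective for $T$ rounds and never plays $x_*$. The joint laws of its internal randomness and its observations, under $\theta\sim\Pi_0$ and under $\theta\sim\Pi_*$, are within total variation distance $28(Te^{z_0})^{k+1}$.*

**Proof.** Condition on the internal randomness. Each reward sequence $y\in\{0,1\}^T$ then determines the arms played. Let $\lambda_1,\dots,\lambda_T$ be their odds. The probability of $y$ is
$$P(y)=\mathbb E\Big[\psi(1)\prod_{t:y_t=1}\lambda_t\Big],\qquad\psi(u)=\prod_{t=1}^T\frac1{1+u\lambda_t}.$$
By the Leibniz rule, $|\psi^{(n)}(u)|/n!\le(\sum_t\lambda_t)^n$ for all $u\ge0$.

Suppose that $y$ has $j\le k$ ones. Replace $\psi(1)$ by its Taylor approximation of degree $k-j$ around zero. By Lemma 3(a), the resulting expectation is the same under both priors. The error inside the expectation is bounded by a sum of $T^{k+1-j}$ monomials of degree $k+1$. Each of these has expectation at most $\zeta$, by Hölder's inequality and Lemma 3(b). Therefore
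$$|P_0(y)-P_*(y)|\le2\zeta T^{k+1-j}.$$
There are at most $T^j/j!$ sequences with $j$ ones, so these differences sum to at most $2e\zeta T^{k+1}$ over all $j\le k$.

Now consider the sequences with more than $k$ ones. The positions of the first $k+1$ ones determine the arms played at those positions. Each choice of positions thus has probability at most $\zeta$, and these sequences have total $P_0$-probability at most $\zeta T^{k+1}$.

It follows that
$$\sum_y\big(P_0(y)-P_*(y)\big)_+\le(2e+1)\zeta T^{k+1}\le28(Te^{z_0})^{k+1}.\qquad\square$$

We can now finish the proof of Theorem 1. Fix an algorithm, and let $\mathcal E_x$ be the event that it plays $x$ within $T$ rounds. First draw $\theta_1,\dots,\theta_m$ independently from $\Pi_0$, which does not depend on the hidden arm. At most $T$ arms are played, so some arm $x_*$ satisfies
$$\Pr\nolimits_0(\mathcal E_{x_*})\le T/K\le1/q\le0.01 .$$
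We use this arm to define $\Pi_*$.

Modify the algorithm so that, when it is first about to play $x_*$, it records this fact and plays a fixed other arm from then on. The probability of a record equals that of $\mathcal E_{x_*}$, whatever the coefficients are.

Now change the priors of the $m$ objectives from $\Pi_0$ to $\Pi_*$, one at a time. By Assumption 1, at each step the other $m-1$ objectives can be simulated with internal randomness, so Lemma 4 applies. Condition (4) gives $Te^{z_0}\le e^{-4}m^{-1/(k+1)}$. Hence
$$\Pr\nolimits_*(\mathcal E_{x_*})\le0.01+28m(Te^{z_0})^{k+1}\le0.01+28e^{-8}\le0.02 .$$

Since $T\ge1$, condition (4) also gives $m\le e^{H^2}$. Moreover, $K\le(2e^H)^H\le e^{2H^2}$. By Lemma 3(c), the probability that some $\theta_i$ violates (5) is at most $4e^{3H^2-H^3/2}\le0.01$.

With probability at least $0.97$, therefore, (5) holds and $x_*$ is not played. So there are fixed coefficients satisfying (5) for which $x_*$ is not played with probability at least $0.97$. For these coefficients, every $x\ne x_*$ has $\Delta x\ge1-2e^{-H/2}$. This gives $\mathbb E[PR(T)]\ge0.9T$. $\square$

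### 4.2 Proof of Corollary 1

It suffices to arrange that $W\le\epsilon H/2$ and $m^{1/(k+1)}\le e^{\epsilon H/4}$. Then $W\le H/4$, and for large $H$ the right side of (4) is at least $4e^{(1-\epsilon)H}\ge\kappa^{-(1-\epsilon)}$.

For (a), take $k=\lceil8\gamma/\epsilon\rceil$ and $r=\lfloor\epsilon H/(16\log H)\rfloor$. The first term of (1) is $o(H)$, and the second is at most $4r\log H\le\epsilon H/4$. The condition on $m$ follows from $m\le e^{2\gamma H}$. Finally, $H/r\le17\epsilon^{-1}\log H$, so
$$d\le16H^{68/\epsilon}\le\log^{70/\epsilon}(1/\kappa).$$

For (b), take $r=\lceil5/\epsilon\rceil\le6/\epsilon$ and $k=\lfloor\epsilon H/(100r\log H)\rfloor$. Then $W\le28kr\log H\le\epsilon H/2$. The condition on $m$ follows from $k+1\ge\epsilon^2H/(600\log H)$. Finally, $d\le16e^{4\epsilon H/5}\le\kappa^{-\epsilon}$. $\square$

### 4.3 Proof of Corollary 2

Choose a basis $(u_j)$ of the span of the arms as in Section 3.4. Replace $x$ by $\alpha(x)/\sqrt d$, and replace $\theta_i$ by $\sqrt d\,(\theta_i^\top u_j)_j$. This preserves all inner products and gives $\|x\|\le1$ and $\|\theta_i\|\le dH=D$.

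Let $a=H^3$, $I_-=[-a-1,-a]$ and $I_+=[a+1,a+2]$. Take the base measure
$$\delta_0+\delta_1+e^{-a(H+1)}\,\mathrm{Leb}|_{I_-\cup I_+},$$
and let the reward at parameter $z$ have density proportional to $e^{yz}$ with respect to it. The reward has mean $\tilde\mu(z)$ and variance $\tilde\mu'(z)$. Since $|y|\le a+2$, the stated bounds on $\tilde\mu$ and its Lipschitz constant follow. By the symmetry $(y,z)\mapsto(1-y,-z)$, it suffices to consider $z\le0$.

*The lower bound transfers.* Conditioned on $y\in\{0,1\}$, the reward is logistic. For $|z|\le H$, the two intervals have total probability at most $2e^{H-a}$. On instances satisfying (5), the whole interaction is therefore within total variation distance $2mTe^{H-a}=o(1)$ of the logistic one. Every mean also changes by $o(1)$. The proof of Theorem 1 leaves constant slack in the probability $0.97$, since $28e^{-8}<0.01$. Its conclusion therefore persists.

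*The slope is of order $\kappa$.* Let $|z|\le D$. Conditioned on either interval, the reward has density at most $D+1$, and hence variance at least $1/(12(D+1)^2)$. This exceeds $4\kappa$ for large $H$, because $D$ is polynomial in $H$. We apply the law of total variance in two cases.

- If $z\in[-H-1,0]$, the conditional variance on $\{0,1\}$ is $\mu'(z)\ge\kappa/e$. Thus $\tilde\mu'(z)\ge\kappa/e$.
- If $z\in[-D,-H-1]$, the interval $I_-$ has unnormalized mass at least $1$, and the rest has mass at most $3$. Thus $I_-$ has probability at least $1/4$, and $\tilde\mu'(z)\ge\kappa$.

Finally, bounding the variance by the second moment gives
$$\tilde\mu'(-H)\le e^{-H}+2(a+2)^2e^{H-a}\le5\kappa.\qquad\square$$

### 4.4 Proof of Theorem 2

In each case, we explore for at most $\tau$ rounds and then commit to an arm $\hat x$ that has $\Delta\hat x\le\eta$ with probability at least $1-\eta$. All gaps are at most $1$, so this proves the theorem.

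**Parts (a) and (b).** Both $\mu(\theta_1^\top u_j)$ and $1-\mu(\theta_1^\top u_j)$ are at least $\kappa$. By the multiplicative Chernoff bound, $n=O(d^2\log(d/\eta)/(\eta^2\kappa))$ samples per basis arm estimate all $2d$ of these numbers within factors $e^{\pm\eta/(2d)}$, with probability at least $1-\eta$.

This determines each $\theta_1^\top u_j$ within $\eta/d$, and hence each $\theta_1^\top x$ within $\eta$. Since $\mu$ is increasing and $1/4$-Lipschitz, the empirical maximizer has $\Delta\hat x\le\eta/2$. Collecting the samples takes $dn$ rounds in case (a), and $d\lceil n/m\rceil$ rounds in case (b).

**Part (c).** Run Algorithm 1 with $n=\lceil dH/\eta\rceil$. It explores for $2nd\le4d^2H/\eta$ rounds. Let $p_{ij}=\mu(\theta_i^\top u_j)$ and $w_i=\prod_j\big(p_{ij}(1-p_{ij})\big)^n$. Then
$$G(c):=\mathbb E[\hat G(c)]=\frac1m\sum_{i=1}^m\prod_{j=1}^dp_{ij}^{\,n+c_j}(1-p_{ij})^{n-c_j}=\frac1m\sum_{i=1}^mw_i\exp\Big(\sum_jc_j\theta_i^\top u_j\Big).$$

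In particular, $G(c)\ge\kappa^{2nd}\ge\exp(-12d^2H^2/\eta)$. By Assumption 1 and the Chernoff bound, $G(c)/2\le\hat G(c)\le2G(c)$ holds for all $c$, except with probability
$$2(2n+1)^d\exp(-m\kappa^{2nd}/8)\le\eta .$$
When these inequalities hold, $G(c(x))\le4G(c(\hat x))$ for every arm $x$.

Rounding gives $|\sum_jc_j(x)\theta_i^\top u_j-n\theta_i^\top x|\le dH/2$ for all $i$ and $x$. By the definition of the gap, some arm $x'$ satisfies $\theta_i^\top(x'-\hat x)\ge4\Delta\hat x$ for every $i$. Comparing the two sums term by term yields
$$G(c(x'))\ge e^{4n\Delta\hat x-dH}\,G(c(\hat x)).$$
Hence $\Delta\hat x\le(dH+\log4)/(4n)\le\eta$. $\square$

## 5 Conclusion and Future Work

We have shown that the dependence on $1/\kappa$ in MOGLB cannot be paid for with polynomially many independent objectives. For the logistic link in polylogarithmic dimension, the worst-case burn-in remains at least $\kappa^{-(1-\epsilon)}$, even when all objectives agree on the best arm. Quasi-polynomially many objectives reduce it to polylogarithmic length.

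Three questions remain open.

- Our bounds do not determine the exact number of objectives at which the burn-in collapses.
- Corollary 2 alters the reward distribution. We do not know whether it holds for the unaltered logistic link with $\kappa$ defined through the norm bound.
- The construction uses the multiplicative form of the logistic odds, so it does not cover the probit link.
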